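\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\hopt}{h_{\mathrm{opt}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\title{Risk expansions of every order for kernel estimators of multivariate level sets and highest density regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

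\begin{document}
\maketitle

\begin{abstract}
We study the symmetric difference risk of kernel plug-in estimators of level sets and highest density regions (HDRs) in $\RR^d$, $d\ge2$. Doss and Weng found its leading term. We show that if the density has $m+2$ continuous derivatives near the boundary and the kernel is smooth, then the risk has an expansion with $m$ further terms, and so does the bandwidth that minimizes it. We compute the first correction in every dimension, as well as the asymptotic variance of the estimated HDR level. This answers a question left open by Doss and Weng. Their relative rate $n^{-2/(d+8)}$ for HDR bandwidth selection extends to the minimizer of the exact risk when $d\ge3$. When $d=2$ it does not: the rate is $n^{-1/6}$ rather than $n^{-1/5}$, even for normal data. An explicit correction restores the rate $n^{-1/5}$.
\end{abstract}

\tableofcontents

\section{Introduction}

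The region on which a density is large is a basic summary of a multivariate distribution, with uses in clustering, anomaly detection and the construction of credible sets. For a density $f_0$ on $\RR^d$ and a level $c>0$, put
\[
\cL:=\{x:f_0(x)\ge c\},\qquad \beta:=\{x:f_0(x)=c\}.
\]
Given independent observations $X_1,\dots,X_n$ from $f_0$, a kernel $K$ and a positive definite bandwidth matrix $H$, the kernel density estimator (KDE) is
\[
\hat f_{n,H}(x):=\frac1n\sum_{i=1}^nK_H(x-X_i),\qquad K_H(u):=|H|^{-1/2}K(H^{-1/2}u).
\]
One estimates $\cL$ by $\hat\cL:=\{\hat f_{n,H}\ge\hat c\}$. In \emph{level set (LS) estimation}, $c$ is given and $\hat c=c$. In \emph{HDR estimation} \cite{Hyn}, a probability $\tau\in(0,1)$ is given, and $c=f_\tau(f_0)$, $\hat c=f_\tau(\hat f_{n,H})$, where
\[
f_\tau(f):=\inf\Big\{y>0:\int f\,\one\{f\ge y\}\le1-\tau\Big\}.
\]
In both problems we consider the risk
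\[
\cR_n(H):=\EE\,\mu_{f_0}(\cL\,\Delta\,\hat\cL),\qquad \mu_{f_0}(E):=\int_Ef_0 .
\]

Rates of convergence for level set estimators were obtained by Polonik \cite{Pol}, Tsybakov \cite{Tsy} and Rigollet and Vert \cite{RV}, among others. For the plug-in estimator, Cadre \cite{Cad} found the limit of the normalized loss when the bias is negligible, and Mason and Polonik \cite{MP} proved a central limit theorem. The leading term of the risk, with bias and variance both present, is due to Samworth and Wand \cite{SW} for HDRs on the line, to Qiao \cite{Q1} for level sets, and to Doss and Weng \cite{DW} for both problems when $d\ge2$. The main theorems of \cite{DW} state that
\begin{equation}\label{eq:DW}
\cR_n(H)=\AR_n(H)+o\{(n|H|^{1/2})^{-1/2}+\tr H\},
\end{equation}
with $\AR_n$ given in \eqref{eq:AR} below.

Formula \eqref{eq:DW} gives no rate for its error, and so it does not say how close the minimizer of $\AR_n$ is to that of $\cR_n$. For LS estimation with four derivatives and a bandwidth of optimal order, the proof of Corollary 3.1 in \cite{DW} gives the remainder bound $O(n^{-4/(d+4)}\log^{3/2}n)$. For multivariate HDRs we know of no rate. The remark after Corollary 3.2 in \cite{DW} leaves open the rate at which the selected bandwidth approaches the exact minimizer, and names the unknown variance of $\hat c$ as the obstacle.

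In this paper we extend \eqref{eq:DW} to an expansion of arbitrary order, for both problems and over the whole bandwidth range of \cite{DW}. Each further term costs one derivative of $f_0$. We ask more of the kernel than \cite{DW} do, but the Gaussian kernel used in their algorithm is covered. For HDRs and bandwidths of optimal order, the first correction depends on the dimension as follows.
\begin{center}
\begin{tabular}{lll}
Dimension & Relative order & Origin\\\hline
$d=2$ & $n^{-1/6}$ & fluctuation of $\hat c$\\
$d=3$ & $n^{-2/7}$ & fluctuation of $\hat c$, higher-order bias, curvature, skewness\\
$d\ge4$ & $n^{-2/(d+4)}$ & higher-order bias, curvature, skewness
\end{tabular}
\end{center}
The exact optimal bandwidth inherits the expansion with no loss of terms. This settles the open question, positively for $d\ge3$ and negatively for $d=2$.

Several ingredients have antecedents. When $d=1$, the variance of $\hat c$ and its covariance with the KDE already enter the leading term in \cite{SW}; our term $T_n$ is the multivariate counterpart. A central limit theorem at rate $\sqrt{nh}$ for the integral of a KDE over a fixed level set is in \cite[Theorem 2.2]{Q2}. Combining a stochastic expansion with an Edgeworth expansion goes back at least to \cite{BG}, and Edgeworth expansions for a KDE at one point are in \cite{Hall}. Those results do not cover $\hat f_{n,H}(x)-\hat c$, which depends nonlinearly on the KDE along the whole boundary. To bound its characteristic function we integrate by parts after splitting off a smooth component of the sampling law, a device used by Bally and Caramellino \cite{BC}.

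Section \ref{sec:risk} states the expansions and their consequences for oracle bandwidths. Section \ref{sec:sel} treats data-driven bandwidths, and Section \ref{sec:disc} discusses the scope of the results. The main proofs are in Appendix \ref{app:A}, auxiliary results and the oracle corollaries are in Appendix \ref{app:B}, and the intermediate lemmas are proved in Appendix \ref{app:C}.

\section{Asymptotic risk results}\label{sec:risk}

\subsection{Notation}

Let $\mathcal S$ be the set of symmetric positive definite $d\times d$ matrices, and let $R(K):=\int K^2$. The standard normal distribution function and density are $\Phi$ and $\phi$. With $\cH$ denoting $(d-1)$-dimensional Hausdorff measure, put
\[
d\nu:=\frac{d\cH}{\|\nabla f_0\|}\ \text{ on }\beta,\qquad V:=\frac{\nabla f_0}{\|\nabla f_0\|^2},\qquad J_1:=\dv V .
\]
To treat the two problems together, we set $w_0:=1/\nu(\beta)$ for HDR estimation and $w_0:=0$ for LS estimation. We write $\eta_n:=n^{-1/(d+4)}$.

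\subsection{Assumptions}

Throughout, $d\ge2$ and $m\ge0$ is an integer.

\medskip\noindent\textbf{Assumption D($m$).} The density $f_0$ is uniformly continuous and $\beta$ is nonempty. On a neighborhood of $\beta$, $f_0$ is of class $C^{m+2}$ and $\nabla f_0\ne0$.

\medskip\noindent\textbf{Assumption K.} The kernel is an even probability density in the Schwartz class, and $\int uu'K(u)\,du=\mu_2(K)I$.

\medskip\noindent\textbf{Assumption H.} $H=h^2A$, where $A$ ranges over a compact set $\mathcal A\subset\mathcal S$, $h=O(\eta_n)$, and $nh^{d+2}/\log n\to\infty$.

\medskip
A uniformly continuous density vanishes at infinity, so $\cL$ and $\beta$ are compact. Assumption D(0) follows from Assumption D1b of \cite{DW}, and D(2) follows if their four-derivative Assumption D3 is added. Their bandwidth assumption implies ours, with $h=|H|^{1/(2d)}$. Some formulas below contain integrals over $\cL$ of derivatives of $f_0$. In these, $f_0$ stands for any $C^{m+2}$ function that agrees with it near $\beta$. By the divergence theorem the choice does not matter.

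We use the three scales
\[
s:=(nh^d)^{-1/2},\qquad \eta:=s/h,\qquad b:=h^2/s .
\]
They satisfy $h=b\eta$ and $s=b\eta^2$. Under Assumption H, $b$ is bounded and $\eta^2\log n\to0$. For $h=\eta_n$ we have $b=1$, $\eta=\eta_n$ and $s=\eta_n^2$.

\subsection{Asymptotic risk expansions}

Let $v:=cR(K)/(n|H|^{1/2})$, and let
\[
\gamma(u):=2\sqrt v\,\phi(u/\sqrt v)+u\{2\Phi(u/\sqrt v)-1\}
\]
be the mean absolute value of a $N(u,v)$ variable. Put
\[
D_1(x):=\tfrac12\mu_2(K)\tr\{H\nabla^2f_0(x)\},\quad
D_2:=w_0\Big(\int_\beta D_1\,d\nu+\frac1c\int_\cL D_1\Big),\quad M_x:=D_1(x)-D_2 .
\]
The approximations called $\mathrm{LS}(H)$ and $\mathrm{HDR}(H)$ in \cite{DW} are then both given by
\begin{equation}\label{eq:AR}
\AR_n(H):=c\int_\beta\gamma(M_x)\,d\nu(x).
\end{equation}

\begin{theorem}\label{thm:all}
Let Assumptions D($m$), K and H hold, in either problem. There are $C^\infty$ functions $\rho_0,\dots,\rho_m$ on $\mathcal S\times[0,\infty)$, not depending on $n$ or $h$, such that, uniformly in $A\in\mathcal A$,
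\begin{equation}\label{eq:all}
\cR_n(h^2A)=s\Big\{\sum_{j=0}^m\eta^j\rho_j(A,b)+\eta^mr_n(A)+o(\eta^{2m})\Big\}.
\end{equation}
Here $s\rho_0(A,b)=\AR_n(h^2A)$. The functions $r_n\in C^\infty(\mathcal S)$, and each of their derivatives, tend to zero locally uniformly.
\end{theorem}

In particular, the error after $m$ corrections is $o(s\eta^m)$, and the case $m=0$ is \eqref{eq:DW}. The finer description of the error in \eqref{eq:all} matters for minimizers. A uniform error of relative size $o(\eta^m)$ would by itself locate them only to within $o(\eta^{m/2})$.

We next compute the first correction. For $x\in\beta$ define
\begin{align*}
q_H(x)&:=\frac1{\|\nabla f_0(x)\|}\int_{\nabla f_0(x)^\perp}K_H*K_H\,d\cH,
&\bar q_H&:=w_0\int_\beta q_H\,d\nu,\\
v_0(x)&:=\frac{cw_0}n\{\bar q_H-2q_H(x)\},
&T_n(H)&:=\frac c2\int_\beta v_0(x)\gamma''(M_x)\,d\nu(x).
\end{align*}
For the Gaussian kernel, $q_H=(4\pi\nabla f_0'H\nabla f_0)^{-1/2}$. The term $T_n$ is $O(sh^{d-1})$ and vanishes in the LS problem. Further, let $\dot D_1:=V'\nabla D_1$, $k_3:=c\int K^3/(n^2|H|)$, and
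\begin{align*}
D_3(x)&:=\frac1{24}\int(u'\nabla)^4f_0(x)\,K_H(u)\,du,\qquad
v_1(x):=\frac1{2n}\int u'\nabla^2f_0(x)u\,K_H(u)^2\,du-\frac{c^2}n,\\
D_4&:=w_0\Big[\int_\beta\Big\{D_3-M\dot D_1+\frac{D_1^2-D_2^2}{2c}-\frac{J_1}2(M^2+v)\Big\}d\nu+\frac1c\int_\cL D_3\Big],\\
S_n(H)&:=\int_\beta\Big[-\big\{c\dot D_1+\tfrac12(1+cJ_1)M\big\}\gamma(M)
+\big\{c(D_3-D_4)-(1+\tfrac12cJ_1)v\big\}\gamma'(M)\\
&\hspace{4em}+\tfrac12cv_1\gamma''(M)+\tfrac16ck_3\gamma'''(M)\Big]d\nu .
\end{align*}
The term $S_n$ is $O(s\eta^2)$.

\begin{theorem}\label{thm:second}
Let Assumptions K and H hold. The following hold uniformly in $A\in\mathcal A$.
\begin{itemize}
\item[(a)] Under D(1), $\cR_n(H)=\AR_n(H)+T_n(H)+o(s\eta)$.
\item[(b)] Under D(2), for LS estimation with $d\ge2$ and for HDR estimation with $d\ge3$,
\[
\cR_n(H)=\AR_n(H)+T_n(H)+S_n(H)+o(s\eta^2).
\]
\end{itemize}
\end{theorem}

Doss and Weng showed that $\Var\hat c=o(s^2)$. Its exact order is $s^2h^{d-1}=1/(nh)$.

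\begin{theorem}\label{thm:var}
In the HDR problem, under Assumptions D(0), K and H,
\[
\Var\hat c=\frac{cw_0\bar q_H}n\{1+o(1)\},\qquad \frac{\hat c-\EE\hat c}{\sqrt{\Var\hat c}}\to_dN(0,1).
\]
\end{theorem}

We turn to the minimizers of the exact risk. In the first corollary, $\mathcal M$ may be the space of scalar, diagonal or all symmetric matrices.

\begin{corollary}\label{cor:matrix}
Let D($m$) and K hold, in either problem. Let $\mathcal M$ be a linear space of symmetric matrices and let $\mathcal A\subset\mathcal M\cap\mathcal S$ be compact. Suppose that $\rho_0(\cdot,1)$ has a unique minimizer $A_0$ on $\mathcal A$, interior to $\mathcal A$ in $\mathcal M$, at which its Hessian on $\mathcal M$ is positive definite. Then there are $A_1,\dots,A_m\in\mathcal M$ such that every minimizer $H_0$ of $\cR_n$ over $\eta_n^2\mathcal A$ satisfies
\[
H_0=\eta_n^2\{A_0+\eta_nA_1+\dots+\eta_n^mA_m+o(\eta_n^m)\}.
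\]
Except in the HDR problem with $d=2$, $A_1=0$.
\end{corollary}

For scalar bandwidths in the HDR problem, neither the hypothesis on the minimizer nor the restriction to bandwidths of order $\eta_n$ is needed.

\begin{corollary}\label{cor:scalar}
In the HDR problem, let D($m$) and K hold. The function $h\mapsto\AR_n(h^2I)$ has a unique minimizer $\hopt=h_*\eta_n$, where $h_*$ is a constant. There are constants $\bar h>0$ and $\kappa_1,\dots,\kappa_m$ such that every minimizer $h_0$ of $\cR_n(h^2I)$ over $0<h\le\bar h$ satisfies
\[
h_0/\hopt=1+\kappa_1\eta_n+\dots+\kappa_m\eta_n^m+o(\eta_n^m).
\]
If $f_0>0$ everywhere and $K(u)<K(0)$ for $u\neq0$, one may minimize over all $h>0$. Write $\partial:=h\,d/dh$, evaluated at $\hopt$. The first coefficients, when present, are
\[
\kappa_1=-\frac{\partial T_n}{\eta_n\,\partial^2\AR_n}\quad(d=2),\qquad\quad
\kappa_1=0,\quad\kappa_2=-\lim_{n\to\infty}\frac{\partial(T_n+S_n)}{\eta_n^2\,\partial^2\AR_n}\quad(d\ge3).
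\]
\end{corollary}

The proofs of both corollaries apply equally to any bandwidth whose risk is within $o(\eta_n^{2m+2})$ of the infimum. The next two remarks show that the orders of the first corrections are attained.

\begin{remark}\label{rem:radial}
Let $d=2$ and $m\ge1$, let $K$ be Gaussian, and let $f_0$ be spherically symmetric with $\beta$ a circle of radius $r$. Then $z:=M_x/\sqrt v$ is constant on $\beta$ and proportional to $h^3$, and $v_0=-vh/(\sqrt\pi r)$. Hence
\[
T_n=-c\nu(\beta)\frac{h\sqrt v}{\sqrt\pi r}\phi(z),
\]
where $h\sqrt v$ does not depend on $h$. By \eqref{eq:convex} below, at $\hopt$ the value of $z$ is the positive root $z_0\approx0.657$ of $z\{2\Phi(z)-1\}=\phi(z)$, and $\partial^2\AR_n=6c\nu(\beta)\sqrt v\,\phi(z_0)(1+3z_0^2)$. Therefore
\[
\frac{\cR_n(\hopt^2I)}{\AR_n(\hopt^2I)}=1-\frac{\hopt}{3\sqrt\pi r}+o(n^{-1/6}),\qquad
\kappa_1=-\frac{z_0^2}{2(1+3z_0^2)}\,\frac{h_*}{\sqrt\pi r}<0 .
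\]
This includes the standard bivariate normal density for every $\tau$.
\end{remark}

\begin{remark}
Let $d\ge3$, and let $f_0$ be smooth with $\beta$ connected and $\tr\nabla^2f_0$ not constant on $\beta$, as for a nonspherical normal density. Consider $f_0+\epsilon(f_0-c)^4\chi$, where $\chi$ is smooth and supported near $\beta$, and $(f_0-c)^4\chi$ integrates to zero over both $\cL$ and $\cL^c$. These constraints leave $\chi|_\beta$ free. For small $\epsilon$ the perturbation preserves $c$, $\cL$ and the first three derivatives on $\beta$. It changes $D_3|_\beta$ by $\epsilon h^4\tilde\chi$, where $\tilde\chi$ can be any smooth function. If $\int\tilde\chi\,d\nu=0$, then $\partial S_n$ changes by
\[
\epsilon ch^4\int_\beta\tilde\chi\,\big[4\{2\Phi(z_x)-1\}+(d+4)z_x\phi(z_x)\big]d\nu,\qquad z_x:=M_x/\sqrt v .
\]
The bracket is not constant on $\beta$, so this is nonzero for some $\tilde\chi$. Thus $\kappa_2\ne0$ for densities arbitrarily close to $f_0$.
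\end{remark}

\section{Bandwidth selection methodology}\label{sec:sel}

Doss and Weng select an HDR bandwidth $\hat h$ by minimizing a plug-in estimate of $\AR_n(h^2I)$. The conclusion of their Corollary 3.2, for densities with four derivatives, is
\begin{equation}\label{eq:sel}
\hat h/\hopt=1+O_p(n^{-2/(d+8)}).
\end{equation}
We can now compare any such selector with the exact minimizer $h_0$. For $d=2$ we also propose a correction, which uses the fact that $\kappa_1$ involves only two derivatives of the density.
\begin{enumerate}
\item Compute $\hat h$, and a pilot KDE with scalar bandwidth $n^{-1/10}$.
\item Let $\hat\kappa_1$ be the value of $\kappa_1$ when the pilot replaces $f_0$, or $0$ if this is undefined.
\item Use the bandwidth $\tilde h:=\hat h\exp(\hat\kappa_1n^{-1/6})$.
\end{enumerate}

\begin{corollary}\label{cor:sel}
In the HDR problem, let D(2) and K hold. Let $h_0$ be as in Corollary \ref{cor:scalar}, and let $\hat h$ satisfy \eqref{eq:sel}.
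\begin{itemize}
\item[(a)] If $d\ge3$, then $\hat h/h_0=1+O_p(n^{-2/(d+8)})$.
\item[(b)] If $d=2$, then $n^{1/6}(\hat h/h_0-1)\to_p-\kappa_1$. In particular, the rate $n^{-1/5}$ fails in the setting of Remark \ref{rem:radial}.
\item[(c)] If $d=2$, then $\tilde h/h_0=1+O_p(n^{-1/5})$.
\end{itemize}
\end{corollary}

The error in (b) comes from the criterion $\AR_n$ itself, so more accurate pilot estimates cannot remove it.

\section{Discussion}\label{sec:disc}

To first order, estimating the HDR level only recenters the bias. At higher order it also changes the effective variance at the boundary, by a relative amount of order $h^{d-1}$. This effect competes with corrections of relative order $h^2$, which explains the three regimes in the Introduction. The corrections need not be numerically large. In Remark \ref{rem:radial} they are about $-0.19\,\hopt/r$ for the risk and $-0.053\,\hopt/r$ for the bandwidth. We have not studied the finite-sample performance of $\tilde h$.

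There are three restrictions on our results.
\begin{itemize}
\item[(A)] We differentiate the kernel repeatedly. Our theorems therefore do not contain \eqref{eq:DW} for the merely $C^1$ kernels admitted in \cite{DW}.
\item[(B)] The expansion parameter $\eta$ is the size of the noise in the estimated gradient. We make no claim for bandwidths so small that $\eta$ does not tend to zero.
\item[(C)] As in \cite{DW}, the observations are independent and $\beta$ contains no critical point.
\end{itemize}

\appendix
\section{Proof of main results}\label{app:A}

Write $f=f_0$ and $\hat f=\hat f_{n,H}$. Bounds are uniform in $A\in\mathcal A$ and $x\in\beta$, and $C$ is a constant that may change. We write $Y=O_*(a_n)$ if $(\EE|Y|^p)^{1/p}=O(a_n)$ for every $p<\infty$. The notation $O(a_n^\infty)$ means $O(a_n^k)$ for every $k$, and $O(n^{-\infty})$ is read likewise. A term that is $O(n^{-\infty})$ or $O(h^\infty)$ is also $O(s\eta^\infty)$.

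\subsection{Proof of Theorem \ref{thm:all}}

We express the risk through the displacement of the boundary, approximate the estimated level by a polynomial in linear statistics, and apply an Edgeworth expansion for such polynomials.

\paragraph{Coordinates.}
Fix $a\in(0,c/2)$ so small that $U:=\{|f-c|\le a\}$ lies in the interior of the neighborhood in D($m$). Let $\Gamma(x,t)$ be the flow of $V$ started at $x\in\beta$. It maps $\beta\times[-a,a]$ diffeomorphically onto $U$, and
\[
f(\Gamma(x,t))=c+t,\qquad dy=J(x,t)\,dt\,d\nu(x),\qquad J(x,t):=\exp\int_0^tJ_1(\Gamma(x,r))\,dr .
\]
For $k\le m+2$, $\partial_t^k\Gamma$ is continuous and involves $k$ derivatives of $f$. For $k\le m+1$, $\partial_t^kJ$ is continuous and involves $k+1$ derivatives of $f$.

\begin{lemma}\label{lem:det}
There is $\epsilon_0\in(0,a/4]$ with the following properties. Let $\tilde f=f+g$ be a density with $\|g\|_\infty\le\epsilon_0$. Let $\tilde c=c$ in the LS problem and $\tilde c=f_\tau(\tilde f)$ in the HDR problem. Then $\{\tilde f\ge\tilde c\}$ agrees with $\cL$ outside $U$.

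Suppose also that $g$ is $C^1$ near $U$ and $\sup_U\|\nabla g\|\le\epsilon_0$. Then $\tilde f(\Gamma(x,t))\ge\tilde c$ exactly when $t\ge t_x$, where $t_x\in(-a,a)$ solves
\begin{equation}\label{eq:tx}
t_x+g(\Gamma(x,t_x))=\tilde c-c .
\end{equation}
Moreover, $|t_x|\le2|\tilde c-c-g(x)|$ and $|\tilde c-c|\le C(\int_\beta|g|\,d\nu+|\int_\cL g|)$. In the HDR problem,
\begin{equation}\label{eq:mass}
\int_\beta\int_0^{t_x}\tilde f(\Gamma(x,t))J(x,t)\,dt\,d\nu(x)=\int_\cL g .
\end{equation}
\end{lemma}

\paragraph{Linear statistics.}
Put $G:=(\hat f-f)/s=Z+B$, where $Z:=(\hat f-\EE\hat f)/s$ and $B:=(\EE\hat f-f)/s$. With $\ell(z):=\int_\cL K_H(y-z)\,dy\in[0,1]$, define
\begin{align*}
Z_\alpha(y)&:=h^{|\alpha|}\partial^\alpha Z(y)=s\sum_i\Big\{(\partial^\alpha K_A)\Big(\frac{y-X_i}h\Big)-\EE(\partial^\alpha K_A)\Big(\frac{y-X_i}h\Big)\Big\},\\
\Lambda&:=\int_\cL Z=sh^d\sum_i\{\ell(X_i)-\EE\ell(X_i)\}.
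\end{align*}
Since $ns^2h^d=1$, each of these is a \emph{standard sum}: a sum $\sum_i\xi(X_i)$ with $\EE\xi=0$, $\|\xi\|_\infty\le Cs$ and $n\EE\xi^2\le C$. Standard sums are $O_*(1)$ by (B1) of Appendix \ref{app:B}.

Replacing $f$ by a compactly supported $C^{m+2}$ function that agrees with it near $U$ changes $B$ and its derivatives on $U$ by $O(h^\infty)$. The same is true of $\int_\cL B=s^{-1}\int f(\ell-\one_\cL)$. Taylor's theorem therefore gives, on $U$ and for $|\alpha|\le m$,
\begin{equation}\label{eq:bias}
\partial^\alpha B(y)=b\sum_{j=0}^{m-|\alpha|}\frac{(-h)^j}{(j+2)!}\int(u'\nabla)^{j+2}\partial^\alpha f(y)\,K_A(u)\,du+o(h^{m-|\alpha|}),
\end{equation}
and $\partial^\alpha B=O(1/h)$ for $|\alpha|=m+1$. The terms with odd $j$ vanish. The expansion of $\int_\cL B$ is obtained by integrating the case $\alpha=0$. The remainders keep their order after differentiation in $A$, since this replaces $K_A$ by another Schwartz function.

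The linearization of $(\hat c-c)/s$ is
\[
\theta_0:=w_0\Big(\int_\beta G\,d\nu+\frac1c\int_\cL G\Big).
\]
We have $\theta_0-\EE\theta_0=s\sum_i\{\psi(X_i)-\EE\psi(X_i)\}$, where $\psi(z):=w_0\{\int_\beta K_A((x-z)/h)\,d\nu(x)+h^d\ell(z)/c\}$. Because $\beta$ is a compact hypersurface,
\begin{equation}\label{eq:surf}
\sup_z\int_\beta(1+\|x-z\|/h)^{-d}\,d\nu(x)\le Ch^{d-1}.
\end{equation}
Together with (B1), this gives
\begin{equation}\label{eq:psi}
|\psi|+h\|\nabla\psi\|\le Ch^{d-1},\qquad \EE|\psi(X_1)|\le Ch^d,\qquad \theta_0-\EE\theta_0=O_*(h^{(d-1)/2}).
\end{equation}

\begin{lemma}\label{lem:event}
Let $\epsilon_n:=(\eta^2\log n)^{1/4}$, and let $E_n$ be the event that $g=\hat f-f$ satisfies
\[
\|g\|_\infty\le\epsilon_0/2,\qquad \sup_U|g|+\Big|\int_\cL g\Big|\le\epsilon_nh,\qquad \sup_U\|\nabla g\|\le\epsilon_n .
\]
Then $P(E_n^c)=O(n^{-\infty})$. If $\bar h$ is small enough, the same probability bound holds for the first inequality uniformly over $H=h^2I$ with $\eta_n\le h\le\bar h$.
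\end{lemma}

On $E_n$, apply Lemma \ref{lem:det} to $\hat f$ and put $\theta:=(\hat c-c)/s$ and $W_x:=t_x/s$. Off $E_n$, set both to zero. By that lemma both are $O_*(1)$. Let $F_x(w):=P(W_x\le w)$. Tonelli's theorem and Markov's inequality give, for any fixed $\epsilon\in(0,1)$,
\begin{equation}\label{eq:risk}
\frac{\cR_n(H)}s=\int_\beta\int_{|w|\le\eta^{-\epsilon}}(c+sw)J(x,sw)\sgn(w)\big[\one\{w\ge0\}-F_x(w)\big]dw\,d\nu(x)+O(\eta^\infty).
\end{equation}

\paragraph{Polynomial statistics.}
Call a deterministic sequence of continuous functions $\varphi_n(x,A)$ on $\beta\times\mathcal S$ \emph{regular} if
\[
\varphi_n(x,A)=\sum_{j=0}^m\eta^j\varphi_{[j]}(x,A,b)+\eta^mr_n(x,A),
\]
with the following properties. Each $\varphi_{[j]}$ is a fixed function with continuous mixed derivatives of order up to $m-j$ in $x$ and of all orders in $(A,b)$. The remainder $r_n$ and each of its $A$-derivatives tend to zero uniformly on compact sets.

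Regularity is preserved by sums, products, integration against $\nu$, and composition with smooth functions. By \eqref{eq:bias} and the derivative counts for $\Gamma$ and $J$, the following are regular: $\eta$, $h$, $s$, $\int_\cL B$, and
\begin{equation}\label{eq:blocks}
h^{|\alpha|}\partial^\alpha B\ \ (|\alpha|\le m),\quad s^{k-1}\partial_t^k\Gamma(x,0)\ \ (1\le k\le m+1),\quad s^{k-1}\partial_t^kJ(x,0)\ \ (1\le k\le m).
\end{equation}

Let $\cP$ be the smallest algebra of random fields on $\beta$ that contains the regular functions, every $Z_\alpha$ and $\Lambda$, and is closed under $Q\mapsto\int_\beta Q\,d\nu$. Its elements are finite sums of monomials
\[
Q_0(x)\,\Lambda^k\prod_{i=1}^r\int_\beta Q_i\,d\nu,
\]
where each $Q_i$ is a regular function times a finite product of fields $Z_\alpha$. All elements are $O_*(1)$. We call an element \emph{integrated} if $Q_0=1$ in each of its monomials.

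\begin{lemma}\label{lem:mom}
(a) If $Q\in\cP$, then $\EE\int_\beta Q\,d\nu$ is regular.

(b) A joint cumulant of two or more elements of $\cP$, evaluated at $x$, is $O(h^{d-1})$ if one of them is integrated.
\end{lemma}

\begin{lemma}\label{lem:stoch}
There are a polynomial $P_x(w)$ in $w$ with coefficients in $\cP$, an integrated $Q\in\cP$, an integer $k_0$ and variables $N_x=O_*(1)$ such that
\begin{gather}
|G(\Gamma(x,sw))-G(x)-\eta P_x(w)|\le\eta^{2m+1}N_x(1+|w|)^{k_0},\label{eq:G}\\
\theta=\theta_0+\eta Q+O_*(\eta^{2m+1}).\label{eq:theta}
\end{gather}
The bound \eqref{eq:G} always holds for $|w|\le1/\eta$, and on $E_n$ it holds for $|w|\le a/s$. In the LS problem $Q=0$.
\end{lemma}

Put $\sigma^2:=v/s^2=cR(K)|A|^{-1/2}$ and $\Phi_\sigma(u):=\Phi(u/\sigma)$.

\begin{lemma}\label{lem:edge}
Fix $Q_1,\dots,Q_r\in\cP$. For bounded deterministic numbers $a_1,\dots,a_r$, let
\[
Y=Z(x)-(\theta_0-\EE\theta_0)+\eta^{1/2}\sum_la_lQ_l(x),
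\]
and define $e_j$ by $e^{-\sigma^2z^2/2}\EE e^{zY}=\sum_je_jz^j$. For every $k$ and every sufficiently large fixed $N$, uniformly in the $a_l$,
\[
\sup_u\Big|P(Y+u\ge0)-\sum_{j=0}^Ne_j\Phi_\sigma^{(j)}(u)\Big|=O(\eta^k).
\]
\end{lemma}

\paragraph{Conclusion of the proof.}
Let $\mu_x:=M_x/s$ if $m\ge1$. If $m=0$, let $\mu_x:=B(x)-\EE\theta_0$, which is $M_x/s+o(1)$. In either case $\mu_x$ is regular and $B(x)-\EE\theta_0-\mu_x=O(\eta)$. Choose $\epsilon>0$ with $\epsilon\deg P_x\le1/2$ and $\epsilon(k_0+1)\le1/4$. For $|w|\le\eta^{-\epsilon}$, Lemma \ref{lem:edge} applies to
\begin{equation}\label{eq:Y}
Y=Y_x(w):=G(x)+\eta P_x(w)-\theta_0-\eta Q-\mu_x .
\end{equation}

On $E_n$, the inequality $W_x\le w$ is equivalent to $w+G(\Gamma(x,sw))-\theta\ge0$. By Lemma \ref{lem:stoch}, the left side of the latter differs from $w+\mu_x+Y$ by at most $\eta^{2m+3/4}$, outside an event of probability $O(\eta^\infty)$. The approximation in Lemma \ref{lem:edge} is uniformly Lipschitz in $u$. Hence, for a fixed $N\ge3$,
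\begin{equation}\label{eq:F}
F_x(w)=\sum_{j=0}^Ne_j(x,w)\Phi_\sigma^{(j)}(w+\mu_x)+O(\eta^{2m+3/4}).
\end{equation}
Here $e_0=1$. Each $e_j$ is the expectation of a polynomial in $Y$, so it is a finite sum $\sum_kw^k\EE Q_{jk}(x)$ with $Q_{jk}\in\cP$.

Insert \eqref{eq:F} into \eqref{eq:risk}; the error is $O(\eta^{2m+1/2})$. Replace $J(x,sw)$ by its Taylor polynomial of degree $m$, and extend the integral over $w$ to $\RR$. By Gaussian decay, these steps cost $O(s^{m+1})$ and $O(\eta^\infty)$. The integrals over $\RR$ of
\[
w^k\sgn(w)\big[\one\{w\ge0\}-\Phi_\sigma(w+\mu_x)\big]\quad\text{and}\quad w^k\sgn(w)\Phi_\sigma^{(j)}(w+\mu_x),\quad j\ge1,
\]
are smooth functions of $(\mu_x,\sigma)$, and so are regular. It follows that $\cR_n(H)/s=\EE\int_\beta Q^*d\nu+o(\eta^{2m})$ for some $Q^*\in\cP$. Lemma \ref{lem:mom}(a) now gives \eqref{eq:all}.

Finally, $Y=Z(x)+O_*(\eta^{1/2})$, and the cumulants of $Z(x)$ approach those of $N(0,\sigma^2)$. Thus $e_j\to0$ for $j\ge1$, and the term $j=0$ identifies $s\rho_0$ with \eqref{eq:AR}. \qed

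\subsection{Proof of Theorem \ref{thm:second}}

Take $m=1$ for (a) and $m=2$ for (b). Put $y:=\Gamma(x,sw)$ with $|w|\le\eta^{-\epsilon}$. Let $\delta_r$ be the $r$th cumulant of \eqref{eq:Y} minus that of $N(0,\sigma^2)$, so that $\sum e_jz^j=\exp(\sum\delta_rz^r/r!)$ near $z=0$. Error terms for the $\delta_r$ may carry a fixed power of $1+|w|$. This is harmless, because in \eqref{eq:F} they multiply derivatives of $\Phi_\sigma$.

\paragraph{Cumulants of order at least two.}
By Lemma \ref{lem:mom}(b), deleting $\eta Q$ from $Y$ changes these cumulants by $O(\eta h^{d-1})$, and it changes nothing in the LS problem. In every case of the theorem the change is $o(\eta^m)$. By \eqref{eq:G}, we may therefore compute them for the standard sum $Z(y)-(\theta_0-\EE\theta_0)$.

Since $K$ is even and $f(y)=c+sw$,
\[
\Var Z(y)=\int K_A(u)^2f(y-hu)\,du-h^d\{\EE\hat f(y)\}^2=\sigma^2\Big(1+\frac{sw}c\Big)+\frac{v_1(x)}{s^2}+o(\eta^2).
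\]
Also, $\Cov(Z(y),\Lambda)$ and $\Var\Lambda$ are $O(h^d)$, and
\[
\Cov(Z(y),Z(\tilde x))=\int K_A(u)K_A\Big(u+\frac{\tilde x-y}h\Big)f(y-hu)\,du+O(h^d).
\]
Integrate this over $\tilde x\in\beta$, writing $\beta$ near $x$ as a graph over its tangent plane and rescaling by $h$. As $\|y-x\|/h\to0$ and $q_A=hq_H$, dominated convergence gives
\begin{equation}\label{eq:cov}
\Cov(Z(y),\theta_0)=cw_0h^dq_H(x)+o(h^{d-1}),\qquad \Var\theta_0=cw_0h^d\bar q_H+o(h^{d-1}).
\end{equation}
The second formula follows by integrating the first at $w=0$, and both need only D(0). Using \eqref{eq:psi} for the third cumulant, we obtain, with errors $o(\eta^m)$,
\begin{equation}\label{eq:cum}
\delta_2=\frac{v_0(x)+v_1(x)+swv/c}{s^2},\qquad \delta_3=sc\int K_A^3=\frac{k_3}{s^3},\qquad \delta_r=0\quad(r\ge4).
\end{equation}

\paragraph{The mean, and part (a).}
Put $\vartheta:=\EE\theta-D_2/s$. It is $O(\eta)$ by \eqref{eq:bias} and \eqref{eq:theta}, and it is zero in the LS problem. By \eqref{eq:bias} and Lemma \ref{lem:stoch}, $\delta_1=-\vartheta+o(\eta)$. If $m=2$, then more precisely
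\begin{equation}\label{eq:d1}
\delta_1=-\vartheta+D_3(x)/s+w\dot D_1(x)+o(\eta^2).
\end{equation}
All the $\delta_r$ are $O(\eta)$. Thus, up to an error whose $L^1(dw)$ norm is $o(\eta)$,
\begin{equation}\label{eq:F1}
F_x(w)=\big\{\Phi_\sigma-\vartheta\Phi_\sigma'+\tfrac12s^{-2}v_0(x)\Phi_\sigma''\big\}(w+\mu_x).
\end{equation}
Since $\EE W_x=\int[\one\{w\ge0\}-F_x(w)]\,dw$, it follows that $\EE W_x=-\mu_x+\vartheta+o(\eta)$.

In the HDR problem, \eqref{eq:mass}, \eqref{eq:G} and $J(x,t)=1+tJ_1(x)+O(t^2)$ give
\begin{equation}\label{eq:mass2}
\int_\beta\Big[cW_x+s\big\{\tfrac12(1+cJ_1)W_x^2+G(x)W_x\big\}\Big]d\nu=\int_\cL G+O_*(s\eta).
\end{equation}
The definition of $D_2$ says that $-c\int_\beta M\,d\nu=\int_\cL D_1$. Taking expectations in \eqref{eq:mass2} therefore shows that $\vartheta=o(\eta)$.

Write $\Phi_*(t):=\Phi(t/\sqrt v)$. For $k\ge1$ we have the elementary identities
\begin{equation}\label{eq:gauss}
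\begin{gathered}
\int\sgn(t)\Phi_*^{(k)}(t+M)\,dt=-\gamma^{(k)}(M),\qquad \int|t|\,\Phi_*^{(k)}(t+M)\,dt=\gamma^{(k-1)}(M),\\
\int|t|\big[\one\{t\ge0\}-\Phi_*(t+M)\big]dt=-\tfrac12\{M\gamma(M)+v\gamma'(M)\}.
\end{gathered}
\end{equation}
Insert \eqref{eq:F1} into \eqref{eq:risk} and put $t=sw$. The first identity proves (a).

\paragraph{Part (b).}
Now $\delta_1=o(\eta)$ and $\delta_r=O(\eta^2)$ for $r\ge2$, so products of two or more $\delta_r$ are $o(\eta^2)$. By \eqref{eq:cum} and \eqref{eq:d1}, up to an error whose $L^1(dt)$ norm is $o(s\eta^2)$,
\begin{equation}\label{eq:F2}
F_x(t/s)=\Phi_*+(D_3-s\vartheta+t\dot D_1)\Phi_*'+\tfrac12(v_0+v_1+tv/c)\Phi_*''+\tfrac16k_3\Phi_*''',
\end{equation}
where $\Phi_*$ and its derivatives are evaluated at $t+M_x$. Integration gives
\[
s\EE W_x=-M-D_3+s\vartheta+M\dot D_1+\frac v{2c}+o(s\eta^2).
\]
By \eqref{eq:tx}, \eqref{eq:psi} and Lemma \ref{lem:stoch}, $W_x=D_2/s-G(x)+O_*(\eta^{1/2})$. Hence, with errors $o(s^2)$,
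\[
s^2\EE W_x^2=M^2+v,\qquad s^2\EE\{\tfrac12W_x^2+G(x)W_x\}=\tfrac12(D_2^2-D_1^2-v).
\]
Take expectations in \eqref{eq:mass2} again, using $s\int_\cL B=\int_\cL(D_1+D_3)+o(s\eta^2)$. This gives $s\vartheta=D_4+o(s\eta^2)$, a relation that is trivial in the LS problem.

Finally, insert \eqref{eq:F2} and $(c+t)J(x,t)=c+(1+cJ_1)t+O(t^2)$ into \eqref{eq:risk}. By \eqref{eq:gauss}, the risk is, up to $o(s\eta^2)$, the $\nu$-integral of
\[
c\Big\{\gamma+(D_3-D_4)\gamma'-\dot D_1\gamma+\frac{v_0+v_1}2\gamma''-\frac v{2c}\gamma'+\frac{k_3}6\gamma'''\Big\}-\frac{1+cJ_1}2(M\gamma+v\gamma'),
\]
with $\gamma$ and its derivatives evaluated at $M_x$. This integral is $\AR_n+T_n+S_n$. \qed

\subsection{Proof of Theorem \ref{thm:var}}

By \eqref{eq:cov}, $\Var(s\theta_0)\sim cw_0\bar q_H/n$, which is of exact order $1/(nh)$. The centered summands of $s\theta_0$ are $O(1/(nh))$ by \eqref{eq:psi}, so Lindeberg's condition holds. It remains to prove that $\Var(\hat c-s\theta_0)=o(1/(nh))$.

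Replace $X_1$ by an independent copy $\tilde X_1$. This adds $\zeta:=n^{-1}\{K_H(\cdot-\tilde X_1)-K_H(\cdot-X_1)\}$ to $\hat f$, where $|\zeta|+h\|\nabla\zeta\|=O(s^2)$. On $E_n$, each density $\hat f_\lambda:=\hat f+\lambda\zeta$, $0\le\lambda\le1$, satisfies the inequalities defining $E_n$ with their right sides doubled. Lemma \ref{lem:det} applies and gives a level $c_\lambda$ and displacements $|t_x|\le C\epsilon_nh$. Implicit differentiation of \eqref{eq:tx} and \eqref{eq:mass} yields
\[
\frac{dc_\lambda}{d\lambda}\int_\beta\omega_x\,d\nu=\int_\beta\zeta(\Gamma(x,t_x))\,\omega_x\,d\nu+\frac1{c_\lambda}\int\zeta\,\one\{\hat f_\lambda\ge c_\lambda\},
\]
where $\omega_x:=J(x,t_x)/(V'\nabla\hat f_\lambda)(\Gamma(x,t_x))=1+O(\epsilon_n)$.

The corresponding change in $s\theta_0$ is $w_0(\int_\beta\zeta\,d\nu+c^{-1}\int_\cL\zeta)$. We have $\int|\zeta|\le2/n$, and
\[
|\omega_xK_H(\Gamma(x,t_x)-z)-K_H(x-z)|+\epsilon_nK_H(x-z)\le C\epsilon_nh^{-d}(1+\|x-z\|/h)^{-d-1}.
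\]
Put $p(z):=\{1+\operatorname{dist}(z,\beta)/h\}^{-1}$. By \eqref{eq:surf}, the change in $\hat c-s\theta_0$ on $E_n$ is at most
\[
Cn^{-1}\big[1+\epsilon_nh^{-1}\{p(X_1)+p(\tilde X_1)\}\big].
\]
Off $E_n$ it is at most $Cn$. Since $\EE p(X_1)^2=O(h)$, the Efron--Stein inequality (B4) bounds the variance by $C\{n^{-1}+\epsilon_n^2/(nh)\}=o(1/(nh))$. \qed

\subsection{Proof of Corollary \ref{cor:sel}}

Corollary \ref{cor:scalar} with $m=2$ gives $h_0/\hopt=1+\kappa_1\eta_n+O(\eta_n^2)$. With \eqref{eq:sel}, this proves (a) and (b). It also proves (c), provided that $\hat\kappa_1-\kappa_1=O_p(n^{-1/30})$.

Let $g$ be the error of the pilot, and put $\delta_n:=n^{-1/5}\log n$. Formula \eqref{eq:bias} and the grid argument for Lemma \ref{lem:event} show that $\|g\|_\infty\to_p0$. They also show that $\int_\cL g$, and the derivatives of $g$ of order at most two, uniformly on $U$, are $O_p(\delta_n)$. By Lemma \ref{lem:det}, the error of the pilot level and $\sup_x|t_x|$ are $O_p(\delta_n)$. Differentiating \eqref{eq:tx} along $\beta$ gives the same bound for the derivative of $t_x$.

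Consequently, the integral over the boundary curve of any smooth function of the level, gradient and Hessian changes by $O_p(\delta_n)$ when the pilot replaces $f$. For $d=2$, the functions $\rho_0$ and $\rho_1$ and their bandwidth derivatives are built smoothly from such integrals; for $\int_\cL D_1$, use the divergence theorem. They therefore change by $O_p(\delta_n)$, locally uniformly in the bandwidth. By the strict convexity in \eqref{eq:convex}, so do $h_*$ and $\kappa_1$. \qed

\section{Additional theorems and proofs}\label{app:B}

We use the following classical results.
\begin{itemize}
\item[(B1)] If $\Sigma$ is a sum of $n$ independent copies of a bounded centered variable $\xi$, then Bernstein's inequality gives $P(|\Sigma|>u)\le2\exp\{-u^2/(2n\EE\xi^2+u\|\xi\|_\infty)\}$. Hence $(\EE|\Sigma|^p)^{1/p}\le C_p\{(n\EE\xi^2)^{1/2}+\|\xi\|_\infty\}$.
\item[(B2)] (Esseen; see \cite[Chapter V]{Pet}.) Let $F$ be a distribution function, and let $F^*$ be differentiable, of bounded variation, with the same limits at $\pm\infty$. Let $\varphi,\varphi^*$ be their Fourier--Stieltjes transforms. For an absolute constant $C$ and every $T>0$,
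\[
\|F-F^*\|_\infty\le C\int_{-T}^T\frac{|\varphi(t)-\varphi^*(t)|}{|t|}\,dt+\frac CT\|(F^*)'\|_\infty .
\]
\item[(B3)] (Leonov and Shiryaev \cite{LS}.) The joint cumulant of several products of random variables is a sum over those partitions of all the factors that connect the products to one another. Each term is the product of the joint cumulants of its blocks.
\item[(B4)] (Efron and Stein \cite{ES}.) Let $\Xi$ be a symmetric function of $n$ i.i.d.\ variables, and let $\tilde\Xi$ be its value after one of them is replaced by an independent copy. Then $\Var\Xi\le\frac n2\EE(\Xi-\tilde\Xi)^2$.
\end{itemize}

\begin{lemma}\label{lem:loc}
In the HDR problem under D(0) and K, there is $\bar h>0$ such that
\[
\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\ \eta_n^{-2}\inf\big\{\cR_n(h^2I):0<h\le\bar h,\ h/\eta_n\notin[\epsilon,1/\epsilon]\big\}=\infty .
\]
If $f>0$ and $K(u)<K(0)$ for $u\ne0$, the restriction $h\le\bar h$ can be dropped.
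\end{lemma}

\begin{proof}
Below, $\delta$ and $\delta'$ denote small positive constants that do not depend on $\epsilon$.

\emph{Case 1: $nh^d\le\epsilon_1$.} Put $y:=2\|f\|_\infty/(1-\tau)$. If the constant $\epsilon_1$ is small enough, then
\[
\int\hat f\,\one\{\hat f<y\}\le\int\min(\hat f,y)\le\int\min(K,ynh^d)<\tau .
\]
So $\hat c\ge y$, the volume of $\hat\cL$ is at most $1/y$, and the loss is at least $(1-\tau)/2$.

\emph{Case 2: $nh^d\ge\epsilon_1$ and $h\le\epsilon\eta_n$.} Take disjoint compact sets $\beta_\pm\subset\beta$ of positive $\nu$-measure. Let $y_\pm:=\Gamma(x_\pm,\pm t)$, where $x_\pm\in\beta_\pm$ and $0<t\le a$. For large $n$, the centered variable $Z(y_-)-Z(y_+)$ has variance bounded below and fourth moment bounded above. By H\"older's inequality its positive part has mean bounded below. By the Paley--Zygmund inequality, it therefore exceeds some $\delta$ with probability at least $\delta$.

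The biases at $y_\pm$ are $O(h^2)$, and $h^2/s\le\epsilon^{(d+4)/2}$. Thus $P\{\hat f(y_-)\ge\hat f(y_+)\}\ge\delta$ if $\epsilon$ is small and $t\le\delta s/4$. On this event one of $y_\pm$ lies in $\cL\,\Delta\,\hat\cL$, whatever the value of $\hat c$. Integrating over $x_\pm$ and $t$ gives $\cR_n\ge\delta'\min(s,1)$, and $s\ge\epsilon^{-d/2}\eta_n^2$.

\emph{Case 3: $\eta_n/\epsilon\le h\le\bar h$.} By left continuity in the level, $\int_{\hat\cL}\hat f\ge1-\tau$. Hence
\begin{equation}\label{eq:deficit}
\int_{\hat\cL\setminus\cL}\hat f\ge\int_\cL(f-\hat f).
\end{equation}
The right side has variance at most $1/n=o(h^4)$. By the divergence theorem, its mean is $\frac12\mu_2(K)h^2\int_\beta\|\nabla f\|\,d\cH+o(h^2)$ as $h\to0$. By Lemmas \ref{lem:det} and \ref{lem:event}, with probability tending to one, $\hat\cL\setminus\cL\subset U$ and $\hat f\le2f$ on $U$. So $\cR_n\ge\delta h^2$ if $\bar h$ is small.

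\emph{Case 4: $h\ge\bar h$, under the extra conditions.} Choose $\delta$ so that $\int K\one\{K\ge K(0)-3\delta\}<(1-\tau)/2$. As $h\to\infty$, the expected uniform and $L^1$ distances between $h^d\hat f(h\,\cdot)$ and $K$ tend to zero, uniformly in $n$. When these distances are below $\delta$ and $(1-\tau)/2$ respectively, we have $h^d\hat c\le K(0)-2\delta$ and $\hat\cL\supset h\{K\ge K(0)-\delta\}$. Hence $\cR_n\ge\tau/4$ for all $h$ above some constant $h_1$.

For $h\in[\bar h,h_1]$, the right side of \eqref{eq:deficit} has mean $\int K(u)\{\mu_f(\cL)-\mu_f(\cL-hu)\}\,du$. This is continuous in $h$. It is positive, because $\cL$ is the essentially unique set of its volume with maximal probability. So it is at least some $3\delta'$. With probability tending to one, the left side of \eqref{eq:deficit} is then at least $2\delta'$, while $\hat f$ has mass at most $\delta'$ outside a fixed ball. On that ball $\hat f\le Cf$, so the risk is bounded below.
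\end{proof}

\subsection{Proof of Corollaries \ref{cor:matrix} and \ref{cor:scalar}}

Apply Theorem \ref{thm:all} with the scale in Assumption H equal to $\eta_n$, so that $b=1$ and $\eta=\eta_n$. By uniform convergence, $A^{(n)}:=H_0/\eta_n^2\to A_0$. For small $\eta$, the function $\sum_{j\le m}\eta^j\rho_j(\cdot,1)$ is uniformly strongly convex near $A_0$. By the implicit function theorem, its minimizer $A(\eta)$ there is smooth in $\eta$.

Put $\Delta_n:=\|A^{(n)}-A(\eta_n)\|$. Compare the risks at these two matrices, using \eqref{eq:all} and $\nabla r_n\to0$. This gives
\[
\Delta_n^2\le o(\eta_n^m)\Delta_n+o(\eta_n^{2m}),
\]
so $\Delta_n=o(\eta_n^m)$. Taylor expansion of $A(\eta)$ proves the expansion in Corollary \ref{cor:matrix}. By Theorem \ref{thm:second}(a), $\rho_1(\cdot,1)=0$ except in the HDR problem with $d=2$. This gives the claim about $A_1$.

For $H=h^2I$, we have $M_x\propto h^2$ and $\sqrt v\propto h^{-d/2}$. With $z=M_x/\sqrt v$ and $\partial=h\,d/dh$,
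\begin{equation}\label{eq:convex}
\begin{aligned}
\partial\{\gamma(M_x)\}&=2M_x\{2\Phi(z)-1\}-d\sqrt v\,\phi(z),\\
\partial^2\{\gamma(M_x)\}&=4M_x\{2\Phi(z)-1\}+\tfrac12\sqrt v\,\phi(z)\{d^2+(d+4)^2z^2\}>0 .
\end{aligned}
\end{equation}
(Hall and Wand \cite{HW} minimize a criterion of the same form for $L^1$ density estimation.) Moreover,
\[
c\int_\beta M\,d\nu=-\int_\cL D_1=\tfrac12\mu_2(K)h^2\int_\beta\|\nabla f\|\,d\cH>0,
\]
so $\AR_n$ diverges as $h\to0$ and as $h\to\infty$. It therefore has a unique, nondegenerate minimizer, which by scaling is $h_*\eta_n$.

Since $\cR_n(\hopt^2I)=O(\eta_n^2)$, Lemma \ref{lem:loc} confines $h_0/\eta_n$ to a compact subset of $(0,\infty)$ for large $n$. Corollary \ref{cor:matrix} then applies. By Theorem \ref{thm:second}, $\rho_1=T_n/\eta_n^3$ when $d=2$. When $d\ge3$, the ratio $(T_n+S_n)/\eta_n^4$ is a polynomial in $\eta_n$ with coefficients smooth in $A$, and its constant term is $\rho_2$. The formulas for $\kappa_1$ and $\kappa_2$ follow by expanding the first-order condition for $A(\eta)$. \qed

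\section{Proof of intermediate results}\label{app:C}

\begin{proof}[Proof of Lemma \ref{lem:det}]
In the HDR problem, $\mu_f(\cL)=1-\tau$ because $\beta$ is a null set. For small $\epsilon_0$,
\[
\int_{\{\tilde f\ge c+a/2\}}\tilde f\le\int_{\{f\ge c+a/4\}}(f+\epsilon_0)<1-\tau<\int_{\{f\ge c-a/4\}}(f-\epsilon_0)\le\int_{\{\tilde f\ge c-a/2\}}\tilde f .
\]
So $|\tilde c-c|\le a/2$ in both problems, which proves the first claim.

Under the gradient bound, for small $\epsilon_0$, the function $t\mapsto\tilde f(\Gamma(x,t))$ has slope in $[1/2,3/2]$. It therefore crosses $\tilde c$ once, at $t_x=\lambda_x\{\tilde c-c-g(x)\}$ with $\lambda_x\in[2/3,2]$. In particular, $\{\tilde f=\tilde c\}$ is a null set. In the HDR problem $\{\tilde f\ge\tilde c\}$ thus has $\tilde f$-mass exactly $1-\tau$, which is \eqref{eq:mass}. The inner integral in \eqref{eq:mass} is $t_x$ times a number lying between two positive constants. Substituting the expression for $t_x$ and solving for $\tilde c-c$ gives the remaining bound.
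\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:event}]
The biases of $\hat f$ on $U$ and of $\int_\cL\hat f$ are $O(h^2)$, and that of $\nabla\hat f$ on $U$ is $O(h)$. These are negligible because $h=o(\epsilon_n)$. By (B1), a standard sum exceeds a fixed multiple of $\epsilon_n/\eta$ in absolute value with probability at most $2\exp\{-\epsilon_n^2/(C\eta^2)\}=O(n^{-\infty})$. Apply this to $\Lambda$, and to $Z_\alpha$, $|\alpha|\le1$, on a grid in $U$. A grid of size polynomial in $n$ suffices, because the Lipschitz constants are polynomially bounded. This proves the second and third inequalities.

For the first, uniform continuity gives $\|\EE\hat f-f\|_\infty\le\epsilon_0/8$ for small $h$. At a fixed point, (B1) gives $P(|\hat f-\EE\hat f|>\epsilon_0/8)\le2e^{-nh^d/C}$. The inequality $\hat f<f-\epsilon_0/2$ can hold only on the compact set $\{f\ge\epsilon_0/2\}$, which we treat with a grid. At distance more than $1$ from every observation, $\hat f\le Ch<\epsilon_0/2$. For the unit ball around $X_i$, condition on $X_i$, whose own contribution is $O(1/(nh^d))$, and use a grid again. A union bound over $i$ completes the proof. This argument is uniform over $\eta_n\le h\le\bar h$.
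\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
(a) It suffices to treat an integrated monomial. Its expectation is an integral over $(x_1,\dots,x_r)\in\beta^r$ of a product of regular functions $\varphi_i(x_i)$ times a mixed moment of $\Lambda$ and variables $Z_\alpha(x_i)$.

Write the moment as a polynomial in joint cumulants of order $k\ge2$. Such a cumulant is $ns^k=s^{k-2}h^{-d}$ times a joint cumulant of the variables $(\partial^\alpha K_A)((x_i-X_1)/h)$ and $h^d\ell(X_1)$. Expand the latter in moments. Each of these moments supplies at least one factor $h^d$. The original moment is therefore a polynomial in $s$, $h$ and quantities of the two types
\[
\text{(I)}\quad h^{-d}\int\prod_l(\partial^{\alpha_l}K_A)\Big(\frac{x_{i_l}-z}h\Big)\,\ell(z)^kf(z)\,dz,\qquad\qquad\text{(II)}\quad\int\ell^kf .
\]
In (I) the product is nonempty and $k\ge0$; in (II), $k\ge1$.

These quantities and their $A$-derivatives are bounded. So, after expanding the $\varphi_i$, every term that contains a remainder, or a power $\eta^j$ with $j>m$, is an admissible remainder. In the other terms, $\prod\varphi_i$ is replaced by $\eta^j$ times a product of fixed functions of class $C^{m-j}$ on $\beta$. We claim that the resulting integral, apart from its factor $\eta^j$ and powers of $s$, is a function of class $C^{m-j}$ in $h\in[0,1]$, smooth in $(A,b)$, plus a term that is $O(h^\infty)$ with all its $A$-derivatives. Taylor's theorem at $h=0$, with $h=b\eta$, then proves (a).

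In each factor of type (I), write every $\ell(z)$ as $h^{-d}\int_\cL K_A((y-z)/h)\,dy$. Form a graph on the integration variables $x_i$, $z$ and $y$, joining two variables when their difference is the argument of a kernel. The integral factors over the connected components. Each component contains some $x_i$, which we take as its root.

By a partition of unity, confine the root to a small patch of $\beta$. After a rotation, $\cL$ is given near this patch by $p_d\ge\omega(\bar p)$, where $p=(\bar p,p_d)$ and $\omega\in C^{m+2}(\RR^{d-1})$ has compact support. Configurations with a vertex at a fixed positive distance from the root contribute $O(h^\infty)$. We may therefore insert smooth cutoffs that confine all vertices to this chart.

Let $\Psi(p):=(\bar p,p_d+\omega(\bar p))$, which preserves volume. Write the root as $\Psi(p)$ with $p_d=0$, and each other vertex as $\Psi(p+hu)$. The variable $u$ ranges over $\{u_d=0\}$, $\RR^d$ or $\{u_d\ge0\}$, according as the vertex is of type $x$, $z$ or $y$. The Jacobians cancel all factors $h^{-d}$, and supply $h^{d-1}$ for each $x$-vertex other than the root. The argument of the kernel on an edge $(u,\tilde u)$ becomes
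\[
\Big\{\int_0^1D\Psi\big(p+h\tilde u+th(u-\tilde u)\big)\,dt\Big\}(u-\tilde u).
\]
The matrix in braces is unit triangular with bounded entries, so its inverse is bounded. The density of $\nu$ in the chart is $C^{m+1}$. Hence the integrand is $C^{m-j}$ in $h$. Since the graph is connected, its derivatives decay faster than any power of the variables $u$, uniformly in $h$. Differentiation under the integral proves the claim for these factors.

For type (II), write $\int\ell^kf=\mu_f(\cL)+\int(\ell^k-\one_\cL)f$. Up to $O(h^\infty)$, the last integral localizes to the same charts. There put $z=\Psi(p)$ with $p=(\bar p,ht)$. Up to $O(h^\infty)$,
\[
\ell(z)=\int_{u_d\ge-t}K_A\Big(\frac{\Psi(p+hu)-\Psi(p)}h\Big)du,
\]
and $1-\ell(z)$ is the same integral over $u_d<-t$. With these representations, $\ell^k-\one\{t\ge0\}$ is $C^m$ in $h$, and its derivatives decay faster than any power of $|t|$. Integrating over $(\bar p,t)$ finishes the proof of the claim.

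(b) By multilinearity, take monomials and move their integrals outside the cumulant, using distinct variables. Apply (B3). Every partition that occurs has a block containing one factor from the integrated monomial and one from another monomial. Let $\xi$ and $\tilde\xi$ be the summands of these two standard sums. Expanding in moments bounds the cumulant of this block by $C(n\EE|\xi\tilde\xi|+n^{-1})$. The cumulants of the other blocks are bounded.

If one of the two factors is $\Lambda$, this bound is $O(h^d)$. If they are fields $Z_\alpha$ at points $x_i$ and $x_j$, it is at most $C(1+\|x_i-x_j\|/h)^{-d}+Ch^d$. The point belonging to the integrated monomial is integrated over $\beta$, so \eqref{eq:surf} gives $O(h^{d-1})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stoch}]
Let $|w|\le1/\eta$ and $u:=\{\Gamma(x,sw)-x\}/h$. Then $\|u\|\le C\eta|w|\le C$, and Taylor's theorem gives
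\begin{align*}
u&=\eta\sum_{k=1}^{m+1}s^{k-1}\partial_t^k\Gamma(x,0)\frac{w^k}{k!}+O(\eta s^{m+1}|w|^{m+2}),\\
Z(x+hu)&=\sum_{|\alpha|\le2m}Z_\alpha(x)\frac{u^\alpha}{\alpha!}+O(N_x\|u\|^{2m+1}),\\
B(x+hu)&=\sum_{|\alpha|\le m}h^{|\alpha|}\partial^\alpha B(x)\frac{u^\alpha}{\alpha!}+O(h^m\|u\|^{m+1}).
\end{align*}
Here $N_x:=1+\max_{|\alpha|\le2m+1}\sup_{\|u\|\le C}|Z_\alpha(x+hu)|$. Sobolev's inequality on a fixed ball bounds this supremum by finitely many integrals of $|Z_\alpha(x+hu)|$ over the ball, so $N_x=O_*(1)$. Substituting the first line into the other two and using \eqref{eq:blocks} proves \eqref{eq:G}, after enlarging $N_x$.

On $E_n$ we have $|\partial_wG(\Gamma(x,sw))|\le1$ for $|w|\le a/s$. The left side of \eqref{eq:G} is then bounded by an $O_*(1)$ variable times a power of $1+|w|$. For $|w|>1/\eta$ we may multiply this bound by $(\eta|w|)^{2m+1}\ge1$. So \eqref{eq:G} persists after enlarging $k_0$ and $N_x$.

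Formula \eqref{eq:theta} is trivial in the LS problem. In the HDR problem, insert \eqref{eq:G} and the Taylor polynomial of $J$ of degree $m$ into \eqref{eq:tx} and \eqref{eq:mass}. For a polynomial $\tilde P_x$ with coefficients in $\cP$, this gives
\begin{gather}
W_x=\theta-G(x)-\eta P_x(W_x)+O_*(\eta^{2m+1}),\label{eq:W}\\
\int_\beta\{cW_x+s\tilde P_x(W_x)\}\,d\nu=\int_\cL G+O_*(\eta^{2m+1}).\notag
\end{gather}
The event $E_n^c$ is absorbed in the errors. Since $s=h\eta$, the two relations imply
\begin{equation}\label{eq:iter}
\theta=\theta_0+\eta w_0\int_\beta\{P_x(W_x)-h\tilde P_x(W_x)/c\}\,d\nu+O_*(\eta^{2m+1}).
\end{equation}
Suppose that $W_x$ is within $O_*(\eta^k)$ of an element of $\cP$, for some $k\le2m$. This is true for $k=0$. By \eqref{eq:iter} and H\"older's inequality, $\theta=\theta_0+\eta Q+O_*(\eta^{k+1})$ for an integrated $Q$. By \eqref{eq:W}, $W_x$ is then within $O_*(\eta^{k+1})$ of an element of $\cP$. Induction proves \eqref{eq:theta}.
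\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:edge}]
Put $\Omega:=\eta^{-1/2}$ and $\Xi:=Y-Z(x)$. By \eqref{eq:psi}, $\Xi=O_*(1/\Omega)$. We estimate the characteristic function of $Y$ in two ranges.

\emph{Low frequencies.} Let $\Sigma_1,\dots,\Sigma_p$ be standard sums. Take complex numbers with $|z|\le\Omega$ and $|z_l|\le1/\Omega$. The summand $\zeta$ of $zZ(x)+\sum z_l\Sigma_l$ is centered, with $|\zeta|\le Cs\Omega\to0$ and $n\EE|\zeta|^3\le Cs\Omega^3\to0$. Since $\Var Z(x)=\sigma^2+O(\eta)$,
\[
n\log\EE e^\zeta=\tfrac n2\EE\zeta^2+O(n\EE|\zeta|^3)=\tfrac12\sigma^2z^2+O(1).
\]
Cauchy's estimate in $z_1,\dots,z_p$ now gives
\[
\big|e^{-\sigma^2z^2/2}\EE[e^{zZ(x)}\Sigma_1\cdots\Sigma_p]\big|\le C\Omega^p,\qquad|z|\le\Omega .
\]
Each power of $\Xi$ is a finite sum of integrals, with bounded weights, of such products. For a fixed integer $L\ge1$, the entire function
\[
\Pi(z):=e^{-\sigma^2z^2/2}\sum_{l<L}\frac{z^l}{l!}\EE[e^{zZ(x)}\Xi^l]=\sum_j\pi_jz^j
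\]
is therefore $O(\Omega^p)$ on $|z|\le\Omega$, for some $p=p(L)$. So $|\pi_j|\le C\Omega^{p-j}$ for all $j$.

We have $\pi_0=e_0=1$. For fixed $j$, $\pi_j-e_j=O(\Omega^{-L})$, because every term of the difference contains at least $L$ factors $\Xi$. Expanding $e^{it\Xi}$ to $L$ terms, we obtain, for real $|t|\le\Omega^{1/2}$,
\[
\Big|\EE e^{itY}-e^{-\sigma^2t^2/2}\sum_{j\le N}e_j(it)^j\Big|\le C\big\{(|t|/\Omega)^L+\Omega^p(|t|/\Omega)^{N+1}+|t|\Omega^{-L}\big\}.
\]
Choose first $L$ and then $N$ large. The integral of this bound against $dt/|t|$ over $|t|\le\Omega^{1/2}$ is then $O(\eta^k)$.

\emph{High frequencies.} We show that, for every $l$ and all $t\ne0$,
\begin{equation}\label{eq:decay}
|\EE e^{itY}|\le C_l(|t|^{-l}+\eta^l).
\end{equation}
Since $f\ge c/2$ on $U$, we can attach marks $I_i\in\{0,1\}$ so that the pairs $(X_i,I_i)$ are i.i.d.\ and $P(I_i=1,X_i\in dy)=\frac c2\one_U(y)\,dy$. Given the marks, the marked points are independent and uniform on $U$. Let $\mathsf v$ be $\nabla K_A$ times a smooth cutoff on a large fixed ball, normalized so that $\frac c2\int\mathsf v'\nabla K_A=1$. Define
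\[
\cD:=sh\sum_iI_i\,\mathsf v\Big(\frac{X_i-x}h\Big)'\nabla_{X_i},\qquad
\Upsilon:=s\sum_iI_i\,(\dv\mathsf v)\Big(\frac{X_i-x}h\Big).
\]
For large $n$ the vector field is supported in the interior of $U$. Integration by parts gives $\EE\,\cD F=-\EE[F\Upsilon]$ for every $F$ that is smooth in the observations. The sum $\Upsilon$ is centered, and it is $O_*(1)$ by (B1).

The summands of $Z_\alpha(y)$, $\Lambda$ and $\Upsilon$ have $j$th derivatives of size $O(sh^{-j})$. Applying $\cD^j$, $j\ge1$, to any of these sums therefore gives at most
\[
Cs^{j+1}\#\{i:\|X_i-x\|\le Ch\}=O_*(s^{j-1})
\]
in absolute value. By Leibniz's rule, $\cD^jQ=O_*(1)$ for every $Q\in\cP$. In the same way, \eqref{eq:psi} gives $\cD\theta_0=O_*(h^{d-1})$. Finally,
\[
\cD Z(x)=s^2\sum_iI_i\,(\mathsf v'\nabla K_A)\Big(\frac{X_i-x}h\Big)=1+O_*(s).
\]
Hence $\cD Y=1+O_*(\eta^{1/2})$.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Put
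\[
F_0:=\chi(\cD Y),\qquad F_{j+1}:=\cD(F_j/\cD Y)+\Upsilon F_j/\cD Y .
\]
These variables vanish unless $\cD Y\ge1/4$, so they are smooth and $O_*(1)$. The integration by parts formula gives $\EE[e^{itY}F_j]=-(it)^{-1}\EE[e^{itY}F_{j+1}]$. Since $P(F_0\ne1)=O(\eta^\infty)$, \eqref{eq:decay} follows.

Now apply (B2) with $T=\eta^{-k}$ to the distribution function of $-Y$ and to $F^*=\sum_{j\le N}e_j\Phi_\sigma^{(j)}$. The transform of $F^*$ is $e^{-\sigma^2t^2/2}\sum_{j\le N}e_j(-it)^j$, and $(F^*)'$ is bounded because $Y=O_*(1)$. The range $|t|\le\Omega^{1/2}$ contributes $O(\eta^k)$. By \eqref{eq:decay}, the range $\Omega^{1/2}\le|t|\le T$ contributes $O(\eta^\infty)$.
\end{proof}

\end{document}
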